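\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,cite}

\newtheorem{Theo}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dmax}{D_{\max}}
\newcommand{\Davg}{D_{\mathrm{avg}}}
\newcommand{\sh}{\mathrm{sh}}
\newcommand{\lo}{\mathrm{lo}}

\title{Private Information Retrieval with a Typical Public Cache}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A user privately retrieves one of $K\geq 2$ independent $L$-bit messages from $N\geq 2$ replicated, non-colluding databases in one round. The user holds an $SL$-bit cache, which is a public function of the messages. Tandon found the download cost for the best such function. We ask what a \emph{typical} function is worth when the retrieval scheme may be tailored to it. Fix $N$, $K$ and $S<K$, let $L\to\infty$, and let $\Phi=1+\frac1N+\ldots+\frac{1}{N^{K-1}}$ be the normalized cost without a cache. For almost every cache function, the optimal normalized maximum download is $\min\{K-S,\Phi\}$. When $S<K-\Phi$, such a cache does not save a single bit, even if a sufficiently small constant error probability is allowed. For the average download, with answer lengths determined by the query and the cache, we prove the lower bound $\min\{K-S,\frac{K(K-S)}{2K-S-1},\Phi\}$ and attain it for every $S$ when $N,K\geq3$. The converses allow nonlinear schemes and unlimited upload. They cannot be deduced from the joint entropies of the messages and the cache. Instead, we count decoders to show that short retrievals which succeed with a typical cache would also succeed without it.
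\end{abstract}

\section{Introduction}

In private information retrieval (PIR) \cite{Chor}, each of $N$ databases stores the same $K$ messages, and a user downloads one message while hiding its index from every individual database. Sun and Jafar \cite{SJ} showed that the optimal download per desired bit is
\begin{align}
\Phi=1+\frac1N+\ldots+\frac1{N^{K-1}}.
\end{align}
For $L$-bit messages and zero error, the smallest possible maximum download is exactly $\lceil \Phi L\rceil$ bits \cite{SJlength}. The cost $\Phi$ is also attained on average by schemes whose download varies with the queries \cite{TSC}. Colluding databases were treated in \cite{SJcollude}.

Tandon \cite{Tandon} gave the user a cache $Z$ of $SL$ bits, which may be any function of the messages $W_1,\ldots,W_K$ and is known to the databases. He proved that the best function leads to the cost $(1-S/K)\Phi$. His converse first shows that, for each given cache, the download $D$ satisfies
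\begin{align}\label{chain}
D\geq \sum_{k=1}^{K}\frac{H(W_k|Z,W_{1:k-1})}{N^{k-1}}-o(L)
\end{align}
for every ordering of the messages, and then applies Han's inequality. Much of the later work concerns side information that is hidden from the databases, e.g., \cite{WBU,Kadhe,CWJside}.

Fixing a public cache makes the messages conditionally dependent, so the closest other work is on PIR with dependent messages. Sun and Jafar \cite{SJcomp} found the capacity when the messages are linear combinations of independent datasets; see also \cite{MM}. Their result shows that a cache can reduce the download even when it is independent of each individual message. For memoryless sources with arbitrary dependence, Chen, Wang and Jafar \cite{CWJ} proved the analogue of (\ref{chain}). Obead, Lin, Rosnes and Kliewer \cite{OLRK} gave a scheme for nonlinear dependence and asked for one that meets this bound. The converses in these works depend only on the joint entropies of the messages.

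\textbf{Contribution of this work--} The model of \cite{Tandon} admits every function as a cache. We ask how useful most of these functions are. Equivalently, the user holds a uniformly random public hash of the messages, and the PIR scheme is designed after the hash function has been chosen. We have not found this question in the literature. Write $R=K-S>0$. For fixed $N,K\geq2$ and $S$, the following statements hold for all but a vanishing fraction of cache functions as $L\to\infty$.

\begin{itemize}
\item The optimal normalized \emph{maximum} download is $\min\{R,\Phi\}$ (Theorem~\ref{thmax}). The user should either ignore the cache or recover all $K$ messages. If $R>\Phi$, which includes every $S\leq K-2$, the optimum is exactly $\lceil\Phi L\rceil$ bits for all sufficiently small error probabilities. The normalized formula extends to colluding databases.
\item The optimal normalized \emph{average} download, with vanishing error and with answer lengths determined by the query and the cache, is at least
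\begin{align}\label{Fdef}
F=\min\left\{R,\ \frac{KR}{K+R-1},\ \Phi\right\}.
\end{align}
It equals $F$ for every $S$ when $N,K\geq3$ (Theorem~\ref{thavg}). When $N=2$ or $K=2$, we prove equality only for some values of $S$.
\end{itemize}

A typical cache of integer size $S$ has, up to $O(\log L)$ bits, the same joint entropies with the messages as the syndrome of an MDS code. Its download cost can nevertheless be strictly larger, so a converse needs more than these entropies. We use the fact that a decoder which reads noticeably fewer than $RL$ bits has a description much shorter than the list of libraries consistent with the cache. If a bounded collection of such decoders works on that random list, it works on almost all libraries. This is the Occam's razor argument of learning theory \cite{BEHW}. Related counting underlies Muchnik's examples of mutual information that cannot be extracted \cite{Muchnik}. We combine it with the recursion of \cite{SJ,SJcollude} and, following \cite{Tandon}, with Han's inequality.

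\section{PIR with a Given Cache: Problem Statement}

Fix integers $N,K\geq 2$ and a real number $S\in[0,K)$. Logarithms are in base $2$, and constants hidden by $O(\cdot)$ depend only on $N$, $K$ and $S$. Every database stores the \emph{library} $W=(W_1,\ldots,W_K)$, which is uniform on $\{0,1\}^{KL}$. Put
\begin{align}
R=K-S,\qquad s=\lfloor SL\rfloor,\qquad r=KL-s=\lceil RL\rceil .
\end{align}
The user holds $Z=h(W)$, where the \emph{cache function} $h:\{0,1\}^{KL}\to\{0,1\}^{s}$ is known to everyone. We call $C_z=h^{-1}(z)$ a \emph{cell}. All parts of a scheme may depend on $h$.

The user has a private random variable $U$, independent of $W$, on a finite alphabet of any size. To request message $k$, the user sends database $n$ a query $Q_n^{[k]}$, which is a function of $(k,Z,U)$. The answer $A_n^{[k]}$ is a function of $(Q_n^{[k]},W)$. It is a binary string, possibly empty, whose length $\ell_n(Z,Q_n^{[k]})$ is determined by the cache and the query. The user estimates $W_k$ from $k$, $Z$, $U$ and the $N$ answers. As in \cite{Tandon}, privacy means that for all $n$ and $k$,
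\begin{align}\label{privacy}
(Q_n^{[1]},A_n^{[1]},W,Z)\sim(Q_n^{[k]},A_n^{[k]},W,Z).
\end{align}
In particular, the law of $(Z,Q_n^{[k]})$ does not depend on $k$. A scheme is \emph{$T$-private} if (\ref{privacy}) holds jointly for every set of $T$ databases. We take $T=1$ unless stated otherwise.

A \emph{session} is a triple $(k,z,u)$ with $\Pr(Z=z,U=u)>0$. It determines $N$ queries, the total length $d$ of their answers, and a decoder $\varphi:\{0,1\}^d\to\{0,1\}^L$. The \emph{error} of the session is the fraction of $C_z$ on which decoding fails. Given $(Z,U)=(z,u)$, the library is uniform on $C_z$. Hence the error probability for request $k$ is the expected error of the session $(k,Z,U)$.

Consider all private schemes whose error probability is at most $\epsilon$ for each request. We define, in bits,
\begin{align}
\Dmax(h,\epsilon)=\min_{\text{schemes}}\ \max_{\text{sessions}} d,
\qquad\qquad
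\Davg(h,\epsilon)=\inf_{\text{schemes}}\E[d].
\end{align}
By (\ref{privacy}), $\E[d]$ is the same for all requests. For the best cache, both costs are asymptotic to $(1-S/K)\Phi L$ as $L\to\infty$ and $\epsilon\to0$ \cite{Tandon}.

\section{Main Results and Insights}

We begin by specifying which caches are typical. Set
\begin{align}
B=(2^NK)^{K+1},\qquad \beta=\frac{1}{6KN^K},\qquad t=r-\lceil 2\log L\rceil .
\end{align}
Throughout, $L$ is sufficiently large in terms of $N$, $K$ and $S$.

A \emph{decoding system} has at most $B$ variables $x_v\in\{0,1\}^{\ell_v}$ and at most $B$ constraints. A constraint $e$ consists of an index $k_e\in[K]$, a tuple $x_e$ of distinct variables of total length at most $t$, and a function $\varphi_e$ of this tuple with values in $\{0,1\}^L$. The \emph{solution set} of the system is
\begin{align}
\mathcal G=\{w\in\{0,1\}^{KL}:\ \text{some assignment $x$ has }\varphi_e(x_e)=w_{k_e}\text{ for all }e\}.
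\end{align}
This definition does not involve $h$. We call $h$ \emph{typical} if it has the following two properties.
\begin{itemize}
\item[(P1)] For every solution set $\mathcal G$ and every $z$, we have $\big||\mathcal G\cap C_z|-2^{-s}|\mathcal G|\big|\leq\beta2^r$.
\item[(P2)] For any $r$ bit positions and any prescribed values in those positions, each cell contains fewer than $L$ libraries with those values.
\end{itemize}
Applying (P1) to a system without constraints gives
\begin{align}\label{cell}
(1-\beta)2^r\leq|C_z|\leq(1+\beta)2^r .
\end{align}

\begin{Lem}\label{typical}
All but a fraction at most $2^{-L}$ of the cache functions are typical.
\end{Lem}

\textit{Proof of Lemma \ref{typical}--} Choose the values $h(w)$ independently and uniformly. To count solution sets, discard the variables that occur in no constraint. The remaining lengths are at most $t$, so there are $L^{O(1)}$ choices for the lengths, tuples and indices. Each $\varphi_e$ is a table of at most $L2^t\leq 2^r/L$ bits. Thus there are at most $L^{O(1)}2^{B2^r/L}$ solution sets.

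For fixed $\mathcal G$ and $z$, the number $|\mathcal G\cap C_z|$ is binomial with mean $2^{-s}|\mathcal G|\leq2^r$. By the Chernoff bound and a union bound, (P1) fails with probability at most
\begin{align}\label{union}
2^s\cdot L^{O(1)}2^{B2^r/L}\cdot 2\exp(-\beta^22^r/3).
\end{align}
Since $r\geq RL$, this is doubly exponentially small in $L$.

Exactly $2^s$ libraries have prescribed values in $r$ given positions. At least $L$ of them lie in a given cell with probability at most $\binom{2^s}{L}2^{-sL}\leq1/L!$. There are at most $2^{KL}2^r2^s=4^{KL}$ choices of positions, values and cell. So (P2) fails with probability at most $4^{KL}/L!$. The sum of this bound and (\ref{union}) is less than $2^{-L}$ for large $L$. \hfill$\square$

\medskip
We now connect decoding systems to PIR schemes. Call a session \emph{short} if $d\leq t$, and \emph{long} otherwise. A \emph{configuration} consists of at most $B$ sessions with a common cache value $z$, together with at most $B$ variables. Each variable $v$ is labelled by a database $n$ and a query $q$, and has length $\ell_v=\ell_n(z,q)$. Each session is attached to $N$ variables labelled by its $N$ queries. Different sessions may share variables. The configuration is \emph{sound} if the errors of its sessions sum to at most $\beta$.

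\begin{Cor}[Removing the cache]\label{remove}
Let $h$ be typical. For every sound configuration, there are a random library $W'$ and random strings $X_v\in\{0,1\}^{\ell_v}$ with the following properties. For each short session $e$ with request $k$, the message $W'_k$ is a function of the tuple $X_e$ of its $N$ variables. Moreover,
\begin{align}\label{indep}
H(W'_J)\geq|J|L-6\beta\qquad\text{for all }J\subseteq[K].
\end{align}
\end{Cor}

\textit{Proof of Corollary \ref{remove}--} The decoders of the short sessions form a decoding system. Let $\mathcal G$ be its solution set. If every session decodes $w\in C_z$ correctly, then the true answers satisfy all the constraints. Here we use that an answer depends only on the database, the query and $w$, so a shared variable receives a single value. Soundness therefore gives $|\mathcal G\cap C_z|\geq(1-\beta)|C_z|$. By (P1) and (\ref{cell}),
\[
2^{-KL}|\mathcal G|\geq(1-\beta)^2-\beta\geq1-3\beta\geq2^{-6\beta}.
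\]
Let $W'$ be uniform on $\mathcal G$, and let $X$ be a satisfying assignment chosen as a function of $W'$. Then $H(W')\geq KL-6\beta$. The messages outside $J$ have entropy at most $(K-|J|)L$, and (\ref{indep}) follows. \hfill$\square$

\medskip
Given the cache, the true library has about $RL$ bits of entropy. Corollary \ref{remove} replaces it with a library that has almost $KL$ bits, while keeping the answer lengths and the short decoders. Both converses apply the following inequality to this new library and its answers.

\textbf{Han's Inequality--} For discrete random variables $Y_1,\ldots,Y_a,V$ and $0\leq j\leq a$,
\begin{align}\label{Han}
\binom aj^{-1}\sum_{J\subseteq[a]:\,|J|=j}H(Y_J|V)\geq\frac ja\,H(Y_{1:a}|V).
\end{align}
This is \cite[Theorem 17.6.1]{CT}, applied conditionally on each value of $V$.

\medskip
Our first main result determines the maximum download.

\begin{Theo}\label{thmax}
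Let $N,K\geq2$, let $L$ be sufficiently large, let $h$ be typical, and let $0\leq\epsilon\leq\beta/B$. Then
\begin{align}\label{maxbound}
\min\big\{\lceil\Phi L\rceil,\ r-\lceil2\log L\rceil\big\}\ \leq\ \Dmax(h,\epsilon)\ \leq\ \min\big\{\lceil\Phi L\rceil,\ r+1\big\}.
\end{align}
In particular, $\Dmax(h,\epsilon)=\lceil\Phi L\rceil$ if $S<K-\Phi$. For $T$-private schemes with $1\leq T\leq N$, the optimal maximum download is $\min\{R,\Phi_T\}L+O(\log L)$, where $\Phi_T=\sum_{j=0}^{K-1}(T/N)^j$.
\end{Theo}

\textit{Proof of Theorem \ref{thmax}--} One database can always send the index of $W$ within its cell, which takes at most $r+1$ bits by (\ref{cell}). Alternatively, the user can ignore the cache. There is then a zero-error scheme with maximum download $\lceil\Phi L\rceil$ \cite{SJlength}. For general $T$, the zero-error scheme of \cite{SJcollude} downloads exactly $\Phi_T$ times the message length, for a fixed message length over a sufficiently large field. Repeating it over a field of characteristic $2$ costs $\Phi_TL+O(1)$ bits. This proves the upper bounds.

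For the lower bounds, take a $T$-private scheme in which every session is short. It suffices to show that some session downloads at least $\Phi_TL$ bits.

We grow a random tree of sessions. The root is $(K,Z,U)$. A session with request $k\geq2$ has one child for each set $\mathcal T$ of $T$ databases. The child is a fresh random session with request $k-1$, conditioned on having the same cache value and the same queries at $\mathcal T$. It shares those $T$ variables with its parent, and its other variables are new. There are at most $2^{NK}$ sessions and $N2^{NK}\leq B$ variables.

By $T$-privacy and induction down the tree, each session with request $k$ has the law of $(k,Z,U)$. The expected sum of the errors is thus at most $B\epsilon\leq\beta$. Fix a sound realization and apply Corollary \ref{remove}.

For a session $e$ with request $k$, put $y_e=H(X_e|W'_{1:k-1})$. Since $X_e$ determines $W'_k$, (\ref{indep}) gives
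\begin{align}\label{step}
y_e=H(W'_k|W'_{1:k-1})+H(X_e|W'_{1:k})\geq L-6\beta+H(X_e|W'_{1:k}).
\end{align}
In particular, $y_e\geq L-6\beta$ at the root. Now let $f$ be a session with request $k+1$. By (\ref{Han}), some $T$ of its variables have entropy at least $(T/N)y_f$ given $W'_{1:k}$. By (\ref{step}), the child $e$ that shares these variables satisfies
\[
y_e\geq L-6\beta+\frac TN\,y_f .
\]
After $K-1$ such steps we reach a session $e$ with request $1$ whose download satisfies
\[
d\geq y_e\geq\Phi_T(L-6\beta)\geq\Phi_TL-N^{-K},
\]
where we used $\Phi_T\leq K$. Since $d-\Phi_TL$ is an integer multiple of $N^{1-K}$, it follows that $d\geq\Phi_TL$. \hfill$\square$

\medskip
The upper bound in (\ref{maxbound}) holds for every cache whose cells have at most $2^{r+1}$ elements. Among these caches, a typical one is therefore the worst possible for maximum download, up to $O(\log L)$ bits.

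The average download behaves differently, because the user can mix direct downloads of the desired message with downloads that reveal the whole library. For example, let $N=2$, $K=4$ and $S=2$. To obtain $W_1$, the user picks one of the five options
\begin{align}\label{example}
\{W_1\},\quad\{W_1\},\quad\{W_2,W_3\},\quad\{W_3,W_4\},\quad\{W_4,W_2\}
\end{align}
uniformly, and assigns its messages to distinct databases at random. Every message occurs twice in the list, so neither database learns the request. By (P2), any two messages and the cache nearly determine the library. The average cost is $8/5$, compared with $\Phi=15/8$. The next lemma extends this scheme and removes the remaining ambiguity.

\begin{Lem}\label{window}
Let $K\geq3$ and $1<R\leq2$. Suppose that $N\geq3$, or that $N=2$ and $R=1+1/m$ for an integer $m$. Then every typical $h$ satisfies
\begin{align}
\Davg(h,0)\leq\frac{KR}{K+R-1}\,L+O(\log L).
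\end{align}
\end{Lem}

\textit{Proof of Lemma \ref{window}--} We divide each message into $m$ blocks of $b$ bits and fix an integer $\rho$ with $m<\rho\leq2m$. If $N\geq3$, take $(m,b,\rho)=(L,1,r)$. If $N=2$, take $m$ from the statement, set $b=\lceil L/m\rceil$ and $\rho=m+1$, and pad the messages with zeros. In both cases, $mb=L+O(1)$ and $\rho/m=R+O(1/L)$. A \emph{piece} is a whole message, or a nonempty proper prefix or suffix of its sequence of blocks.

For request $k$, form a list of $M=\rho+(K-1)m$ options of two kinds.
\begin{itemize}
\item There are $\rho$ \emph{direct} options. They are the $m-1$ ways to split $W_k$ into a prefix and a suffix, and $\rho-m+1$ copies of the whole message $W_k$.
\item There are $(K-1)m$ \emph{window} options. Write the other $K-1$ messages around a circle in increasing order of index. The circle has $(K-1)m\geq\rho$ blocks. For each starting block, take the window of $\rho$ consecutive blocks and cut it at the message boundaries.
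\end{itemize}
Because $\rho>m$, every part of a window is a piece. There are at most three parts since $\rho\leq2m$, and at most two if $\rho=m+1$. So each option has at most $N$ pieces. The user picks an option uniformly, completes it to $N$ queries with empty queries, and assigns these to the databases in uniformly random order. Each database returns the piece it is asked for.

To check privacy, consider an undesired message. Each of its proper suffixes is a part of exactly one window, namely the one that starts where the suffix starts. Each proper prefix is a part of exactly one window, namely the one that ends where the prefix ends. The whole message is a part of $\rho-m+1$ windows. The direct options give the same counts for $W_k$. Thus a given database is asked for each proper prefix or suffix with probability $1/(NM)$, and for each whole message with probability $(\rho-m+1)/(NM)$. Otherwise its query is empty. This law does not depend on $k$, and the queries are independent of $W$. Hence (\ref{privacy}) holds.

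A direct option delivers $W_k$. A window contains at least $r-O(1)$ bits of the library, so by (P2) only $O(L)$ libraries in a cell agree with $W$ on it. Join two distinct libraries by an edge if they lie in the same cell and agree on some window for some request. There are $O(L)$ windows, so this graph has maximum degree $O(L^2)$. Fix a proper coloring with $O(L^2)$ colors, and let database $1$ always append the color of $W$ to its answer. Any window, together with the cache and the color, now determines $W$. The average download is
\[
\frac{\rho\cdot mb+(K-1)m\cdot\rho b}{\rho+(K-1)m}+O(\log L)=\frac{KR}{K+R-1}\,L+O(\log L).
\]
\hfill$\square$

\medskip
Our second main result shows that, for $N,K\geq3$, one of the three schemes described so far is always optimal.

\begin{Theo}\label{thavg}
Let $N,K\geq2$, let $L$ be sufficiently large, let $h$ be typical, and let $F$ be given by (\ref{Fdef}). For every $\epsilon\in[0,1]$,
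\begin{align}\label{avglower}
\Davg(h,\epsilon)\geq FL-O(\epsilon L+\log L).
\end{align}
The matching bound $\Davg(h,0)\leq FL+O(\log L)$ holds for every $S\in[0,K)$ if $N,K\geq3$. It also holds whenever $F\in\{R,\Phi\}$, and when $N=2$, $K\geq3$ and $R=1+1/m$ for a positive integer $m$.
\end{Theo}

\textit{Proof of Theorem \ref{thavg}--} Theorem \ref{thmax} gives the upper bound when $F\in\{R,\Phi\}$. If $R\leq1$, then $F=R$. If $N,K\geq3$ and $R>2$, then
\[
R>\frac{KR}{K+R-1}>\frac{2K}{K+1}\geq\frac32>\Phi,
\]
so $F=\Phi$. Lemma \ref{window} covers the remaining cases in the statement.

For the converse, fix a scheme with error probability at most $\epsilon$. Let $\theta$ be uniform on $[K]$ and independent of $(W,U)$. For the session $(\theta,Z,U)$, write $Q_n$ for the queries and $\ell_n$ for the answer lengths. Let $\mathbf 1_{\sh}$ and $\mathbf 1_{\lo}$ indicate that this session is short or long, and put
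\[
p=\E[\mathbf 1_{\sh}],\qquad D_{\sh}=\E[d\,\mathbf 1_{\sh}],\qquad D_{\lo}=\E[d\,\mathbf 1_{\lo}],\qquad D=D_{\sh}+D_{\lo}.
\]
With $\delta=\epsilon L+\log L$, we will prove three inequalities:
\begin{align}
D_{\lo}&\geq(1-p)RL-O(\delta),\label{I1}\\
D_{\sh}&\geq pL-O(\delta),\label{I2}\\
D_{\sh}+\frac{\Phi-1}{K-1}\,D_{\lo}&\geq\Phi pL-O(\delta).\label{I3}
\end{align}

Inequality (\ref{I1}) holds because long sessions have $d>t$. For (\ref{I2}), a short session with error at most $\beta$ is by itself a sound configuration, so Corollary \ref{remove} gives $d\geq L-1$. By Markov's inequality, the error exceeds $\beta$ with probability at most $\epsilon/\beta$. This proves (\ref{I2}).

Inequality (\ref{I3}) needs more care. The strings $X_v$ in Corollary \ref{remove} depend on the configuration, so we cannot treat their entropies as functions of a query and average them using privacy. We work instead with quantities defined from the answer lengths and the query distribution alone.

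Let $\sigma$ be a sequence of distinct elements of $[K]$, and let $\sigma k$ be the result of appending an index $k$ not in $\sigma$. For $(n,z,q)$ with $\Pr(Z=z,Q_n=q)>0$, define $g_\emptyset(n,z,q)=0$ and
\begin{align}
g_{\sigma k}(n,z,q)&=g_\sigma(n,z,q)\nonumber\\
&\quad+\E\Big[\mathbf 1_{\sh}\Big(L-\sum_{i\neq n}\big(\ell_i-g_\sigma(i,Z,Q_i)\big)\Big)\ \Big|\ \theta=k,\ Z=z,\ Q_n=q\Big].\label{grec}
\end{align}
The conditioning event has positive probability by privacy. Informally, $g_\sigma$ bounds from below the information that an answer must carry about the messages in $\sigma$ once the cache is removed. The following lemma, proved in the Appendix, limits this information.

\begin{Lem}\label{budget}
There is a function $\xi(n,z,q)\geq0$, with $\E[\xi(n,Z,Q_n)]=O(\epsilon L+1)$ for each $n$, such that the following holds. For every nonempty $I\subseteq[K]$ and $0\leq j\leq|I|$, the average of $g_\sigma(n,z,q)$ over all sequences $\sigma$ of $j$ distinct elements of $I$ is at most
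\[
\frac{j}{|I|}\,\ell_n(z,q)+\xi(n,z,q).
\]
\end{Lem}

Let $a_j$ be the average of $\sum_n\E[g_\sigma(n,Z,Q_n)]$ over all $\sigma$ of length $j$. For $j\leq K-1$, let the random variable $G_j$ be the average of $\sum_ng_\sigma(n,Z,Q_n)$ over all $\sigma$ of length $j$ that avoid $\theta$. For each $n$, the pair $(Z,Q_n)$ is independent of $\theta$. Hence $\E[G_j]=a_j$. Applying Lemma \ref{budget} with $I=[K]\setminus\{\theta\}$ and with $I=[K]$ gives
\begin{align}\label{twobounds}
\E[\mathbf 1_{\lo}G_j]\leq\frac{j}{K-1}D_{\lo}+O(\delta),\qquad a_K\leq D+O(\delta).
\end{align}

A uniform sequence of length $j+1$ can be drawn by choosing its last element $k$ uniformly and then choosing a uniform $\sigma$ that avoids $k$. Therefore, for $0\leq j\leq K-1$,
\begin{align}
a_{j+1}&\overset{(a)}{=}a_j+\E\big[\mathbf 1_{\sh}\big(NL-(N-1)d+(N-1)G_j\big)\big]\nonumber\\
&\overset{(b)}{=}Na_j+NpL-(N-1)D_{\sh}-(N-1)\E[\mathbf 1_{\lo}G_j]\nonumber\\
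&\overset{(c)}{\geq}Na_j+NpL-(N-1)D_{\sh}-\frac{(N-1)j}{K-1}D_{\lo}-O(\delta).\label{arec}
\end{align}
In (a) we averaged (\ref{grec}), using privacy, and summed over $n$. Step (b) uses $\E[G_j]=a_j$, and (c) uses (\ref{twobounds}).

Divide (\ref{arec}) by $N^{j+1}$ and sum over $j$. We have $a_0=0$ and
\[
\sum_{j=0}^{K-1}\frac{N-1}{N^{j+1}}=1-\frac1{N^K},\qquad
\sum_{j=0}^{K-1}\frac{(N-1)j}{N^{j+1}}=\Phi-1-\frac{K-1}{N^K}.
\]
Together with the bound on $a_K$ in (\ref{twobounds}), this yields
\[
\frac{D_{\sh}+D_{\lo}}{N^K}\geq\Phi pL-\Big(1-\frac1{N^K}\Big)D_{\sh}-\Big(\frac{\Phi-1}{K-1}-\frac1{N^K}\Big)D_{\lo}-O(\delta).
\]
The terms in $N^{-K}$ cancel, and we obtain (\ref{I3}).

It remains to combine the three inequalities. If $R\leq1$, the sum of (\ref{I1}) and (\ref{I2}) gives $D\geq RL-O(\delta)$. If $R>1$, then $1<F\leq\Phi<K$. Take the convex combination of (\ref{I2}) and (\ref{I3}) with weight $(F-1)/(\Phi-1)$ on the latter:
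\[
D_{\sh}+\frac{F-1}{K-1}D_{\lo}\geq FpL-O(\delta).
\]
Adding $(K-F)/(K-1)$ times (\ref{I1}) gives
\[
D\geq FpL+\frac{R(K-F)}{K-1}(1-p)L-O(\delta)\geq FL-O(\delta).
\]
The last step holds because $F\leq KR/(K+R-1)$ is equivalent to $R(K-F)\geq F(K-1)$. This proves (\ref{avglower}). \hfill$\square$

\medskip
\textbf{Joint entropies do not determine the cost--} Let $h$ be typical. By (P2), any $r$ bits of the library have entropy at least $H(W|Z)-\log L\geq r-\log L$ given $Z$. Hence any $a\leq r$ bits have conditional entropy at least $a-\log L$. Also $H(W|Z)\leq r+1$ by (\ref{cell}). It follows that
\begin{align}\label{profile}
H(W_J|Z)=\min\{|J|,R\}\,L+O(\log L)\qquad\text{for all }J\subseteq[K].
\end{align}
For integer $R$, equation (\ref{profile}) also holds when $Z$ is the symbolwise syndrome of a $[K,R]$ MDS code. For that cache, subtracting a coset representative turns the messages into $K$ linear combinations of $R$ independent ones. The scheme of \cite{SJcomp} privately retrieves any of these combinations with the fixed normalized download $1+1/N+\ldots+1/N^{R-1}$, which meets (\ref{chain}). For $N=2$, $K=4$ and $S=2$, the optimal normalized costs are therefore as follows.

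\begin{center}
\begin{tabular}{lcc}
\hline
Cache & Maximum download & Average download\\
\hline
Best possible \cite{Tandon} & $15/16$ & $15/16$\\
MDS syndrome \cite{SJcomp} & $3/2$ & $3/2$\\
Typical (Theorems \ref{thmax} and \ref{thavg}) & $15/8$ & $8/5$\\
None \cite{SJ} & $15/8$ & $15/8$\\
\hline
\end{tabular}
\end{center}

The two middle rows both satisfy (\ref{profile}), and their costs differ under both measures.

\section{Conclusions and Discussion}

For long messages and almost every public cache, we determined the optimal maximum download for all $N,K\geq2$ and the optimal average download for all $N,K\geq3$. The best cache gives a saving proportional to its size. A typical cache gives no saving in normalized maximum download until $S$ exceeds $K-\Phi$, and none in normalized average download while $S\leq K-(K-1)\Phi/(K-\Phi)$. The resulting tradeoffs are not convex in $S$. Memory sharing is unavailable because a typical cache does not split into caches for separate parts of the messages.

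Several questions remain open. For $N=2$ or $K=2$, we do not know the average cost outside the cases listed in Theorem \ref{thavg}. Our argument gives no explicit example of a large cache that saves nothing, and it does not apply to a random \emph{linear} cache. Finally, the messages conditioned on a typical cache do not form a memoryless source. Our results therefore do not decide whether the bound of \cite{CWJ,OLRK} is tight in their setting.

\section{Appendix: Proof of Lemma \ref{budget}}

Fix $(n,z,q)$. We grow a random tree of variables whose root, at depth $0$, is labelled $(n,q)$. Suppose that a variable $v$ of depth less than $K$ has label $(n',q')$. For each $k\in[K]$, independently draw a session $e(v,k)$ with request $k$, conditioned on having cache value $z$ and sending $q'$ to database $n'$. Attach this session to $v$ and to $N-1$ new variables labelled by its other queries. These variables are children of $v$, and we denote their set by $\mathrm{ch}(v,k)$. There are at most $(KN)^K$ variables and $K(KN)^K\leq B$ sessions, so the tree is a configuration.

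For $|\sigma|\leq K-\mathrm{depth}(v)$, define $\gamma_\sigma(v)$ by $\gamma_\emptyset(v)=0$ and
\begin{align}\label{gamma}
\gamma_{\sigma k}(v)=\gamma_\sigma(v)+\mathbf 1\{e(v,k)\text{ is short}\}\Big(L-\sum_{u\in\mathrm{ch}(v,k)}\big(\ell_u-\gamma_\sigma(u)\big)\Big).
\end{align}
Comparing (\ref{gamma}) with (\ref{grec}), induction on $|\sigma|$ shows that the conditional expectation of $\gamma_\sigma(v)$, given the label $(n',q')$ of $v$, is $g_\sigma(n',z,q')$. Another induction shows that in every tree,
\begin{align}\label{crude}
\gamma_\sigma(v)\leq\frac{N^{|\sigma|}-1}{N-1}\,L\leq N^KL .
\end{align}

Suppose now that the tree is sound. Take $W'$ and $X_v$ from Corollary \ref{remove}, and define
\[
\Delta_v(J)=|J|L-H(W'_J|X_v).
\]
Then $\Delta_v(\emptyset)=0$, and $\Delta_v$ is nondecreasing in $J$. By (\ref{indep}) and $6\beta\leq1$,
\begin{align}\label{resid}
0\leq H(X_v|W'_J)=H(X_v)+H(W'_J|X_v)-H(W'_J)\leq\ell_v-\Delta_v(J)+1 .
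\end{align}
If $k\notin J$ and $e(v,k)$ is short, then $W'_k$ is determined by $X_v$ and the $X_u$ with $u\in\mathrm{ch}(v,k)$. Hence
\begin{align}
\Delta_v(J\cup\{k\})-\Delta_v(J)&=L-H(W'_k|X_v,W'_J)\nonumber\\
&\geq L-\sum_{u\in\mathrm{ch}(v,k)}H(X_u|W'_J)\nonumber\\
&\geq L-\sum_{u\in\mathrm{ch}(v,k)}\big(\ell_u-\Delta_u(J)+1\big).\label{increment}
\end{align}
Let $J(\sigma)$ be the set of entries of $\sigma$. We claim that
\begin{align}\label{dominate}
\gamma_\sigma(v)\leq\Delta_v(J(\sigma))+N^{|\sigma|}-1 .
\end{align}
This holds for the empty sequence. Assume it for length $j$, and append $k$. If $e(v,k)$ is long, the claim follows from the monotonicity of $\Delta_v$. If $e(v,k)$ is short, it follows from (\ref{gamma}) and (\ref{increment}), because the additive terms total $N(N^j-1)+(N-1)=N^{j+1}-1$.

Let $v$ be the root. By (\ref{Han}) and (\ref{resid}), the average of $\Delta_v(J)$ over the $j$-element subsets $J$ of $I$ is at most
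\[
\frac j{|I|}\Delta_v(I)\leq\frac j{|I|}\ell_n(z,q)+1 .
\]
By (\ref{dominate}), in a sound tree the average of $\gamma_\sigma(v)$ over the sequences in the lemma is thus at most $\frac j{|I|}\ell_n(z,q)+N^K$. For the other trees we use (\ref{crude}). Taking expectations over the tree proves the inequality of the lemma with
\[
\xi(n,z,q)=N^K+N^KL\cdot\Pr(\text{the tree grown from }(n,z,q)\text{ is not sound}).
\]

Finally, draw $(z,q)$ with the law of $(Z,Q_n)$. By privacy, each session $e(v,k)$ at the root has the law of $(k,Z,U)$. So, for each child at database $i$, the cache value and the child's query have the law of $(Z,Q_i)$. The same argument applies at every depth. Each session in the tree therefore has expected error at most $\epsilon$. By Markov's inequality, the tree fails to be sound with probability at most $B\epsilon/\beta$. Hence
\[
\E[\xi(n,Z,Q_n)]\leq N^K\Big(1+\frac{B\epsilon L}{\beta}\Big)=O(\epsilon L+1).
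\]
\hfill$\square$

\end{document}
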